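\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\Sstate}{\mathcal{S}}
\newcommand{\Action}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wlin}{w^{\mathrm{lin}}}

\title{Well-Posedness of the Wasserstein Policy Gradient Flow:\\
\large A Sharp Regularity Threshold Set by the Contraction Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Wasserstein gradient flow of the average cost in Reinforcement Learning (RL) when the closed-loop dynamics contract at a rate $\kappa<1$ but the noise need not be smoothing. First, we consider data whose $n$-th derivatives are bounded by $C^n n!\,q^{n(n-1)/2}$. If $q\kappa<1$, the flow exists for a short time and is unique in this class, in any dimension and with any noise, including none. We then show that the threshold is sharp. For every $\kappa\in(0,1)$ and $q>1/\kappa$, there is a polynomial environment, with a convex quadratic cost that ignores the state, in which one constant policy starts a continuum of flows of this class, not all with the same average cost. Next, we construct a $C^\infty$ policy, contracting in the Wasserstein sense, from which no flow of continuous policies starts. Finally, below the threshold, we prove convergence of the smoothed particle scheme and exponential convergence near a nondegenerate minimum.
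\end{abstract}

\section{Introduction}

A gradient tells a policy in which direction to move. Does it also determine where the policy will be a moment later? Dus \cite{dus} equips policies with a Wasserstein metric weighted by their stationary distribution and identifies the gradient of the average cost as $\nabla_aQ^\pi$. The corresponding flow is
\begin{equation}\label{eq:euler}
\partial_t\pi_t(s)=\nabla_a\cdot\big(\pi_t(s)\,\nabla_aQ^{\pi_t}(s,\cdot)\big).
\end{equation}
In that work, the contraction condition $L_\Sstate+L_\Action K_\pi<1$ provides a stationary distribution \cite[Theorem 2.1]{dus}, and the calculus is formal, all functions being taken smooth. We ask whether contraction and smoothness suffice to determine the flow. They do not, and the contraction rate dictates how much more regularity is needed.

The difficulty is already visible for deterministic dynamics $s'=f(s,a)$. The velocity contains $\nabla V^\pi(f(s,a))$, and the value function $V^\pi$ is in general no smoother than the policy. The equation therefore loses a derivative in the state. However, this derivative is evaluated after a contraction of rate $\kappa$, which multiplies derivatives of order $n$ by about $\kappa^n$. The two effects balance when the $n$-th derivatives grow like $\kappa^{-n^2/2}$.

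\paragraph{Gradient Flows of Policies.}
Wasserstein flows of policies appear in \cite{zhang,pfau}. On Dirac policies, their velocity is the deterministic policy gradient direction of \cite{silver}. The Fisher--Rao flow, which does not differentiate $Q^\pi$, is well posed for entropy-regularized problems on Polish spaces \cite{kerimkulov}. For the entropy-regularized Wasserstein flow, \v{S}i\v{s}ka and Zhang \cite{siska} prove convergence on finite state spaces, assuming that a regular solution exists. The closest result to ours is due to Zhu, Gao and Li \cite{zhu}, who obtain existence, uniqueness and convergence for the discounted, regularized flow on general state spaces. They require a transition density whose action gradient is bounded and Lipschitz in $L^1$. This removes the loss of derivative, and it excludes deterministic dynamics as well as discrete or degenerate noise. Their linear-quadratic analysis \cite{zhulq} allows degenerate noise, but stays within the linear-Gaussian policies.

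\paragraph{Equations with a Contracted Argument.}
The idea that a contracted argument can pay for a derivative is not new. Kawagishi and Yamanaka \cite{kawagishi} use it to solve Cauchy problems with a prescribed contraction in Gevrey classes. Weights of the form $q^{n^2/2}$, called $q$-Gevrey weights, are standard for $q$-difference-differential equations \cite{lastra}. In \eqref{eq:euler}, the contraction is random, depends on the unknown, and enters through all of its iterates.

\paragraph{Non-Uniqueness from Infinite Frequency.}
Smooth solutions that leave their initial datum to infinite order go back to Tychonoff \cite{tychonoff}. His solutions grow at spatial infinity, whereas ours are bounded with all their derivatives. We use a cascade descending from infinite frequency, a mechanism developed for the Navier--Stokes equations in \cite{coiculescu,cheskidov}. The passage from a growing linear solution to nonlinear ones follows the strategy of \cite{jia,albritton}.

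\paragraph{Positioning and Contributions.}
Let $\G_q$ be the class of functions with $\|D^ng\|_\infty\le C^n n!\,q^{n(n-1)/2}$ for $n\ge1$. It consists of analytic functions when $q=1$, and it contains every Gevrey class when $q>1$. Let $\kappa$ be the Lipschitz constant of the initial closed loop.
\begin{enumerate}
\item \textbf{Well-Posedness for $q\kappa<1$:} For data in $\G_q$, the flow has a unique local solution of class $\G_q$, without entropy or transition density (Theorem \ref{th:wellposed}).

\item \textbf{Non-Uniqueness for $q\kappa>1$:} Take a bounded noise $\omega$ as in Section \ref{sec:example}, a sufficiently large integer $p$, and
\[
s'=\kappa s+a_2-a_1^2+(1-a_1)^p\,\omega,\qquad c(a)=\tfrac12a_1^2+a_2^2 .
\]
The state is irrelevant to the cost, and the constant policy $(1,1)$ has the obvious flow $(e^{-t},e^{-2t})$. It also has a continuum of other flows of class $\G_q$, along which the policy starts to depend on the state (Theorem \ref{th:nonunique}).

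\item \textbf{Instantaneous Loss of Continuity:} Under both the hypothesis of \cite[Theorem 2.1]{dus} and Doeblin's condition, a $C^\infty$ initial policy may admit no flow of continuous policies (Theorem \ref{th:discontinuous}).

\item \textbf{Convergence Below the Threshold:} The particle scheme converges with no relation between learning rate and smoothing width, and the flow is global near a nondegenerate minimum (Theorems \ref{th:scheme} and \ref{th:global}).
\end{enumerate}
To our knowledge, these are the first general well-posedness theorem for \eqref{eq:euler} without a smoothing kernel and the first examples of its failure. We do not settle the endpoint $q\kappa=1$, and we do not claim that the counterexamples are generic.

Section \ref{sec:setting} introduces the flow and the norms. Section \ref{sec:below} treats the case $q\kappa<1$, and Section \ref{sec:above} constructs the counterexamples. Section \ref{sec:scheme} draws the consequences for the numerical method.

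\section{Policy Dynamics and Regularity Classes}\label{sec:setting}

\subsection{Environment and Policies}

Let $\Sstate\subset\R^{d_s}$ and $\Action\subset\R^{d_a}$ be closed convex sets with non-empty interior, and let $c(s,a)$ be the cost. The transition kernel $\mathcal T(s,a,\cdot)$ is the law of $f(s,a,\omega)\in\Sstate$, where $\omega$ is random. We write $\mathcal Tg(s,a)=\E\,g(f(s,a,\omega))$. A policy $\pi(s)$ is the law of $u(s,z)\in\Action$, where $z$ is a random label independent of $\omega$, and we also call $u$ a policy. A single label gives a deterministic policy, and finitely many give the particle policies of \cite{dus}.

The maps $f$ and $u$ are jointly measurable, and square integrable in $\omega$ and $z$. Unless stated otherwise, $f$, $c$ and $u$ are smooth in $(s,a)$, with each derivative of positive order bounded uniformly in all variables. A policy is \textbf{interior} if its values stay at a positive distance from $\partial\Action$.

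\begin{definition}[Contraction Rate]
The closed loop of $u$ is $F^u(s,z,\omega):=f(s,u(s,z),\omega)$. Its contraction rate is $\kappa(u):=\sup_{s,z,\omega}|D_sF^u|$.
\end{definition}

If $f$ is $L_\Sstate$-Lipschitz in $s$ and $L_\Action$-Lipschitz in $a$, and $u$ is $K_\pi$-Lipschitz in $s$, then $\kappa(u)\le L_\Sstate+L_\Action K_\pi$. For additive noise and deterministic policies, these are the $W_2$-Lipschitz constants of $\mathcal T$ and $\pi$ used in \cite{dus}. In general they are upper bounds for them.

Set $P^ug:=\E\,g\circ F^u$ and $C_u:=\E\,c(\cdot,u)$. If $\kappa(u)<1$, coupling with the same $(z,\omega)$ shows that the chain contracts $W_2$. It therefore has a unique stationary distribution $\mu_u$, and the average cost is $J(u):=\int C_u\dd\mu_u$. The value function $V^u:=\sum_{k\ge0}(P^u)^k(C_u-J(u))$ solves the Poisson equation
\[
(I-P^u)V^u\equiv C_u,
\]
where \textbf{$\equiv$ denotes equality up to an additive constant}. Finally, $Q^u:=c+\mathcal TV^u$.

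\subsection{The Gradient Flow}

We denote the first two action derivatives of $\mathcal Tg$ along a policy by
\[
A^ug(s,z):=(\nabla_a\mathcal Tg)(s,u(s,z)),\qquad B^ug(s,z):=(D_a^2\mathcal Tg)(s,u(s,z)).
\]

\begin{definition}[Solution]
The velocity field is
\[
X(u):=-\nabla_aQ^u(\cdot,u)=-\nabla_ac(\cdot,u)-A^uV^u .
\]
A solution is a curve of policies along which $X$ is defined and $u_t=u_0+\int_0^tX(u_r)\dd r$ at every $(s,z)$.
\end{definition}

By the chain rule, the laws of a solution satisfy \eqref{eq:euler} weakly. As in \cite[Algorithm 1]{dus}, the update is applied at every state.

To compare two policies $u$ and $\tilde u$, we use the following consequences of the fundamental theorem of calculus and the Poisson equation:
\begin{equation}\label{eq:differences}
\begin{aligned}
(P^u-P^{\tilde u})g&=\E\int_0^1\big(A^{\tilde u+b(u-\tilde u)}g\big)\cdot(u-\tilde u)\dd b,\\
(A^u-A^{\tilde u})g&=\int_0^1\big(B^{\tilde u+b(u-\tilde u)}g\big)(u-\tilde u)\dd b,\\
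(I-P^u)(V^u-V^{\tilde u})&\equiv C_u-C_{\tilde u}+(P^u-P^{\tilde u})V^{\tilde u}.
\end{aligned}
\end{equation}

\subsection{The Classes $\G_q$}

\begin{definition}[$q$-Gevrey Norms]
Fix $q\ge1$ and put $q_n:=q^{n(n-1)/2}$. For a radius $\rho>0$, let
\[
[g]_\rho:=\sum_{n\ge1}\frac{\rho^n}{n!\,q_n}\|D^ng\|_\infty,\qquad\|g\|_\rho:=\|g\|_\infty+[g]_\rho .
\]
Here $D^ng$ carries the operator norm, and the suprema include $z$ and $\omega$ when they are present. We write $g\in\G_q$ if $[g]_\rho<\infty$ for some $\rho$. A solution is \textbf{of class $\G_q$} if $u_0\in\G_q$, $\kappa(u_t)<1$ for all $t$, and $t\mapsto u_t-u_0$ is continuous for some norm $\|\cdot\|_\rho$.
\end{definition}

Each norm $\|\cdot\|_\rho$ defines a Banach space. By Fatou's lemma, its closed balls are also closed for the norms of smaller radius. Averaging over $z$ or $\omega$ does not increase these norms.

The next lemma contains the competition described in the introduction. Differentiation divides the radius by $q$, while composition with a contraction enlarges it.

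\begin{lemma}[Calculus in $\G_q$]\label{lem:calculus}
The following properties hold.
\begin{enumerate}
\item[(a)] $\|gh\|_\rho\le\|g\|_\rho\|h\|_\rho$.
\item[(b)] If $[F]_\rho\le r$, then $[g\circ F]_\rho\le[g]_r$ and $\|g\circ F\|_\rho\le\|g\|_r$.
\item[(c)] If $qr<\rho$, then $\|Dg\|_r\le C[g]_\rho$, with $C$ depending only on $q,r,\rho$.
\item[(d)] $[g]_{\theta\rho}\le\theta[g]_\rho$ for $\theta\le1$. If $g\in\G_q$, then $[g]_\rho/\rho\to\|Dg\|_\infty$ as $\rho\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Leibniz's rule and $q_kq_{n-k}\le q_n$. For (b), Fa\`a di Bruno's formula gives
\[
\frac{\|D^n(g\circ F)\|_\infty}{n!}\le\sum_{k=1}^n\frac{\|D^kg\|_\infty}{k!}\sum_{\substack{n_1+\dots+n_k=n\\ n_i\ge1}}\ \prod_{i=1}^k\frac{\|D^{n_i}F\|_\infty}{n_i!}.
\]
Since $\binom n2-\sum_i\binom{n_i}2=\sum_{i<j}n_in_j\ge\binom k2$, we have $q_n\ge q_k\prod_iq_{n_i}$. We multiply by $\rho^n/q_n$ and sum over $n$. For (c), the relation $q_{n+1}=q^nq_n$ gives
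\[
\frac{r^n}{n!\,q_n}=\frac{n+1}{\rho}\Big(\frac{qr}{\rho}\Big)^n\cdot\frac{\rho^{n+1}}{(n+1)!\,q_{n+1}},
\]
and $(n+1)(qr/\rho)^n$ is bounded. Part (d) holds because $[g]_\rho$ is a power series in $\rho$ with non-negative coefficients and no constant term.
\end{proof}

\section{Existence and Uniqueness Below the Threshold}\label{sec:below}

\subsection{Estimates on the Velocity Field}

The velocity is bounded at one radius and Lipschitz at a smaller one.

\begin{proposition}[No Loss of Radius]\label{prop:velocity}
Let $f,c,u_0\in\G_q$, with $u_0$ interior and $\kappa(u_0)<\theta<1/q$. For every sufficiently small $\rho>0$, there are $\delta,M>0$ with the following property. Put $\rho':=\rho/q$ and $\U:=\{u:\|u-u_0\|_\rho\le\delta\}$. Then every $u\in\U$ is an interior policy with $\kappa(u)\le\theta$, and
\[
\|X(u)\|_\rho\le M,\qquad\|X(u)-X(\tilde u)\|_{\rho'}\le M\|u-\tilde u\|_{\rho'}\qquad(u,\tilde u\in\U).
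\]
\end{proposition}

\begin{proof}
\textbf{Step 1: The closed loop.}
By Lemma \ref{lem:calculus}(c), there is $\rho_0$ such that $[f]_{\rho_0}$, $[c]_{\rho_0}$ and $\|h\|_{\rho_0}$ are finite for each $h\in\{D_af,D_a^2f,\nabla_ac,D_a^2c\}$. Take $\rho$ and $\delta$ so small that $\rho+[u_0]_\rho+\delta\le\rho_0$ and that $\U$ consists of interior policies. By (b), applied to $s\mapsto(s,u)$, the quantities $\|h(\cdot,u)\|_\rho$ and $[C_u]_\rho$ are bounded on $\U$, and $F^{u_0}\in\G_q$.

By (d), $[F^{u_0}]_\rho<\theta\rho$ for small $\rho$. By (a), $\|F^u-F^{u_0}\|_\rho\le C\delta$. After decreasing $\delta$, we obtain $[F^u]_\rho\le\theta\rho$ on $\U$, and in particular $\kappa(u)\le\theta$. By (b) and (d), for all $r\le\rho$,
\[
[F^u]_r\le\theta r,\qquad[P^ug]_r\le[g]_{\theta r}\le\theta[g]_r .
\]
It follows that $[V^u]_\rho\le[C_u]_\rho/(1-\theta)\le C$.

\textbf{Step 2: The action derivatives.}
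The chain rule gives
\[
A^ug=\E_\omega\big[D_af^\top\nabla g(F^u)\big],\qquad B^ug=\E_\omega\big[D^2g(F^u)(D_af,D_af)+Dg(F^u)D_a^2f\big].
\]
Since $q\theta<1$, Lemma \ref{lem:calculus} yields, for $r\in\{\rho,\rho'\}$,
\begin{equation}\label{eq:A}
\|A^ug\|_r\le C\|Dg\|_{\theta r}\le C[g]_r .
\end{equation}
Applying (c) twice, through a radius between $\theta\rho$ and $\rho/q$, we also get
\begin{equation}\label{eq:B}
\|B^ug\|_{\rho'}\le C\big(\|D^2g\|_{\theta\rho'}+\|Dg\|_{\theta\rho'}\big)\le C[g]_\rho .
\end{equation}

\textbf{Step 3: Conclusion.}
The bound on $\|X(u)\|_\rho$ follows from \eqref{eq:A}. The first and third identities in \eqref{eq:differences} give $[V^u-V^{\tilde u}]_{\rho'}\le C\|u-\tilde u\|_{\rho'}$. Finally,
\[
X(\tilde u)-X(u)=\big(\nabla_ac(\cdot,u)-\nabla_ac(\cdot,\tilde u)\big)+A^u(V^u-V^{\tilde u})+(A^u-A^{\tilde u})V^{\tilde u}.
\]
By Step 1, \eqref{eq:A} and \eqref{eq:B} respectively, each term has norm at most $C\|u-\tilde u\|_{\rho'}$ at radius $\rho'$.
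\end{proof}

\subsection{Construction of the Flow}

\begin{theorem}[Local Well-Posedness]\label{th:wellposed}
Let $q\ge1$ and $f,c,u_0\in\G_q$, with $u_0$ interior. If
\[
q\,\kappa(u_0)<1,
\]
then a solution of class $\G_q$ starting at $u_0$ exists on some interval $[0,T]$ with $T>0$. Any other solution of class $\G_q$ starting at $u_0$ agrees with it as long as both are defined.
\end{theorem}

\begin{proof}
\textbf{Existence.}
Take $T:=\delta/M$ in Proposition \ref{prop:velocity}. The curves $[0,T]\to\U$ that are continuous for $\|\cdot\|_{\rho'}$ form a complete space for the distance $\sup_te^{-2Mt}\|u_t-\tilde u_t\|_{\rho'}$. The map $u\mapsto u_0+\int_0^\cdot X(u_r)\dd r$ preserves this space by the first estimate of the proposition, and it is a contraction by the second. Its fixed point is a solution of class $\G_q$.

\textbf{Uniqueness.}
Let $t_0$ be the largest time up to which another solution agrees with this one, and suppose that both continue past $t_0$. Since $u_{t_0}\in\U$, it is interior and $q\kappa(u_{t_0})<1$. We apply Proposition \ref{prop:velocity} around $u_{t_0}$, with a radius so small that both curves are continuous for the corresponding norm. Both stay in the new ball for a short time, and Gr\"onwall's inequality shows that they agree beyond $t_0$. This is a contradiction.
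\end{proof}

\section{Non-Uniqueness Above the Threshold}\label{sec:above}

\subsection{Description of the Environment}\label{sec:example}

Fix $\kappa\in(0,1)$, $\gamma\in(0,1]$ and an integer $m\ge1$. Set
\[
p:=m+2,\qquad q:=\kappa^{-1-3/m},\qquad\ell:=\log(1/\kappa).
\]
Let $\Sstate=\R$ and $\Action=[-2,2]^2$. The cost is $c(a)=\frac12a\cdot Ha$ with $H=\operatorname{diag}(1,2)$. With probability $\gamma$, the next state is
\begin{equation}\label{eq:env}
\kappa s+\phi(a)+\sigma(a)\,\omega,\qquad\phi(a):=a_2-a_1^2,\qquad\sigma(a):=(1-a_1)^p .
\end{equation}
Otherwise the state is reset to an independent standard Gaussian. The case $\gamma=1$ suffices for sharpness, and resets are needed only in Section \ref{sec:discontinuous}.

The noise $\omega$ has a smooth, even, compactly supported density with strictly positive Fourier transform. For instance, one may normalize the product of a Gaussian and the convolution square of a non-negative even bump function. We denote $\gamma$ times this density by $\psi$, and we put $\chi(\xi):=\int e^{i\xi\omega}\psi(\omega)\dd\omega>0$. With $F^u_\omega:=\kappa s+\phi(u)+\sigma(u)\omega$, we have $P^ug\equiv\int g(F^u_\omega)\psi\dd\omega$.

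In this section all policies are deterministic, the radius is $\rho=1$ and is omitted, and constants depend only on the environment. For $0<t\le1$, we write
\[
L_t:=\log(1/t),\qquad\Theta(t):=\exp\Big(-\frac m{6\ell}L_t^2\Big).
\]
Note that $\Theta(t)=O(t^N)$ for every $N$.

A constant policy has $V^u=0$. Hence $\bar u_t:=(e^{-t},e^{-2t})$ is a solution, with $\kappa(\bar u_t)=\kappa$ and $\phi(\bar u_t)=0$. Along it, we set $P_t:=P^{\bar u_t}$, $A_t:=A^{\bar u_t}$, $\sigma_t:=(1-e^{-t})^p$ and
\[
G_t:=H\bar u_t,\qquad\alpha_t:=\nabla\phi(\bar u_t)=(-2e^{-t},1),\qquad\beta_t:=\nabla\sigma(\bar u_t)=\big(-p(1-e^{-t})^{p-1},0\big).
\]
Thus
\[
P_tg\equiv\int g(\kappa s+\sigma_t\omega)\psi\dd\omega,\qquad A_tg=\int(\alpha_t+\omega\beta_t)\,g'(\kappa s+\sigma_t\omega)\psi\dd\omega .
\]
With $k(t,r):=2e^{-2t}(1-e^{-2(t-r)})$, a direct computation gives
\begin{equation}\label{eq:kernels}
G_t\cdot e^{-(t-r)H}\alpha_r=-k(t,r),\qquad G_t\cdot e^{-(t-r)H}\beta_r=-e^{-2(t-r)}\dot\sigma_r .
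\end{equation}

Informally, a ripple of frequency $\xi$ in the value function pushes the actions off the parabola $\phi=0$. Because $k\ne0$, this displacement later changes the cost and creates a ripple of frequency $\kappa\xi$. The growing noise stops the transfer at time $\xi^{-1/p}$, by which time the ripple has been amplified by about $\xi^{1-2/p}$.

We will construct a solution of the linearized equation of size about $\Theta^2$, so that its quadratic error is about $\Theta^4$. We will then show that errors are amplified by at most $\Theta^{-7/2}$, which allows us to correct them.

\subsection{Linearization of the Flow}

Modulo constants, $I-P_t$ is invertible for the seminorm $[\cdot]$, because $[P_tg]\le\kappa[g]$. We define the linearized operator and the remainder by
\[
\mathcal D_tw:=-Hw-A_t(I-P_t)^{-1}(G_t\cdot w),\qquad N_t(w):=X(\bar u_t+w)-X(\bar u_t)-\mathcal D_tw .
\]
Since $q\kappa>1$, Proposition \ref{prop:velocity} does not apply. For $t>0$, the noise replaces it at a polynomial cost.

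\begin{proposition}[Quadratic Remainder]\label{prop:remainder}
There is $C_0$ such that the following holds with $M_t:=C_0t^{-2p}$. The operator $\mathcal D_t$ has norm at most $CM_t$ and is norm-continuous in $t\in(0,1]$. If $\|w\|,\|\tilde w\|\le1/M_t$, then $\|w\|\le t/4$, $\kappa(\bar u_t+w)<1$, and
\[
\|N_t(w)-N_t(\tilde w)\|\le CM_t^2\big(\|w\|+\|\tilde w\|\big)\|w-\tilde w\| .
\]
Moreover, $N_t(w)$ is jointly continuous on $\{\|w\|<1/M_t\}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Smoothing by the noise.}
Let $u=\bar u_t+w$ with $\|w\|\le\delta t$, for a small $\delta\le1/4$. Then $[F^u]\le\kappa+C\|w\|\le\theta:=(1+\kappa)/2$, so $\kappa(u)\le\theta$ and $[P^ug]\le\theta[g]$. Since $1-e^{-t}\ge t/2$, a Neumann series gives $\|\sigma(u)^{-1}\|\le(4/t)^p$.

The entries of $A^ug$ and $B^ug$ are sums of polynomials in $u$ multiplied by
\[
\int\omega^j g^{(n)}(F^u_\omega)\psi\dd\omega=(-\sigma(u))^{-n}\int g(F^u_\omega)\,(\omega^j\psi)^{(n)}\dd\omega,\qquad n\in\{1,2\},\quad j\le2 .
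\]
The last integral has seminorm at most $C[g]$ by Lemma \ref{lem:calculus}(b). Its supremum is at most $C\|g'\|_\infty\le C[g]$, because $(\omega^j\psi)^{(n)}$ has integral zero. Choosing $C_0\ge1/\delta$ large, we obtain
\[
\|A^ug\|+\|B^ug\|\le M_t[g]\qquad\text{whenever }\|w\|\le1/M_t .
\]
This bounds $\mathcal D_t$. Its continuity follows from \eqref{eq:differences} applied to $\bar u_t$ and a nearby $\bar u_{t'}$.

\textbf{Step 2: The value function.}
Let $\tilde u=\bar u_t+\tilde w$. We have $C_u\equiv G_t\cdot w+\frac12w\cdot Hw$, so $[V^u]\le C\|w\|$. By \eqref{eq:differences},
\[
[V^u-V^{\tilde u}]\le C\big(1+M_t[V^{\tilde u}]\big)\|w-\tilde w\|\le C\|w-\tilde w\| .
\]
Put $R^u:=V^u-(I-P_t)^{-1}(G_t\cdot w)$. Then
\[
(I-P_t)R^u\equiv\tfrac12w\cdot Hw+(P^u-P_t)V^u,\qquad N_t(w)=-(A^u-A_t)V^u-A_tR^u .
\]

\textbf{Step 3: Differences.}
Set $\Delta:=(\|w\|+\|\tilde w\|)\|w-\tilde w\|$. By \eqref{eq:differences} and the previous steps, the function
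\[
(P^u-P_t)V^u-(P^{\tilde u}-P_t)V^{\tilde u}=(P^u-P^{\tilde u})V^u+(P^{\tilde u}-P_t)(V^u-V^{\tilde u})
\]
has seminorm at most $CM_t\Delta$. Hence $[R^u-R^{\tilde u}]\le CM_t\Delta$. The same expression with $A$ in place of $P$ has norm at most $CM_t\Delta$, and the estimate on $N_t$ follows. In particular, $X$ is Lipschitz on the ball of radius $1/M_t$ around $\bar u_t$, which gives the joint continuity.
\end{proof}

\subsection{A Cascade from Infinite Frequency}

\begin{proposition}[Linear Non-Uniqueness]\label{prop:cascade}
The equation $\dot w=\mathcal D_tw$ has a real solution $\wlin$ on $(0,1]$ such that, for some $C_1\ge1$,
\[
\|\wlin_t\|\le W(t):=C_1t^{-C_1}\Theta(t)^2,
\]
and $\wlin_t\ne0$ for arbitrarily small $t$. If $\gamma=1$, we can also require that $\int G_t\cdot\wlin_t\dd\mu_{\bar u_t}\ne0$ for arbitrarily small $t$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Reduction to a recursion.}
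The equation reads
\begin{equation}\label{eq:linear}
\dot w=-Hw-A_tv,\qquad(I-P_t)v\equiv G_t\cdot w .
\end{equation}
Let $\xi_j:=\kappa^{-j}$ and $\chi_j(t):=\chi(\sigma_t\xi_j)$ for $j\in\mathbb Z$. Then
\[
P_te^{i\xi_js}\equiv\chi_je^{i\xi_{j-1}s},\qquad A_te^{i\xi_js}=\xi_j\big(i\chi_j\alpha_t+\chi'(\sigma_t\xi_j)\beta_t\big)e^{i\xi_{j-1}s}.
\]
We look for a complex solution $w=\sum_jw_j(t)e^{i\xi_js}$, $v=\sum_jv_j(t)(e^{i\xi_js}-1)$. The first equation in \eqref{eq:linear} holds mode by mode if we define
\begin{equation}\label{eq:wj}
w_{j-1}(t):=-\xi_j\int_0^te^{-(t-r)H}\big(i\chi_j(r)\alpha_r+\chi'(\sigma_r\xi_j)\beta_r\big)v_j(r)\dd r .
\end{equation}
The second asks that $v_{j-1}=\chi_jv_j+G_t\cdot w_{j-1}$. By \eqref{eq:kernels}, this is the recursion $v_{j-1}=\Lambda_jv_j$, where
\begin{equation}\label{eq:Lambda}
(\Lambda_jg)(t):=\chi_j(t)g(t)+\int_0^t\Big(i\xi_jk(t,r)\chi_j(r)+e^{-2(t-r)}\dot\chi_j(r)\Big)g(r)\dd r .
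\end{equation}
We have $0\le k(t,r)\le4t$ and $\int_0^1|\dot\chi_j|\le\int_0^{\xi_j}|\chi'|$. Therefore, in operator norm on $C([0,t])$ with $t\le1$,
\begin{equation}\label{eq:crude}
\|\Lambda_j\|\le C(1+\xi_jt^2)\quad(j>0),\qquad\|\Lambda_j-\gamma I\|\le C\xi_j\quad(j\le0).
\end{equation}

\textbf{Step 2: Rescaling.}
Let $\lambda:=\kappa^{1/p}$ and $t_j:=\lambda^j$, so that $\xi_jt_j^p=1$ and $\xi_jt_j^2=\lambda^{-mj}$. Let $\mathcal Z$ be the Banach space of continuous functions $Z:[0,\infty)\to\mathbb C$ with finite norm $\sup_x|Z(x)|/(1+x)^2$. Define
\[
\K Z(x):=\int_0^{x/\lambda}\Big(\frac x\lambda-y\Big)\chi(y^p)Z(y)\dd y .
\]
For $j\ge1$, define a linear operator $\mathcal E_j$ by
\begin{equation}\label{eq:rescale}
\big(\Lambda_j[Z(\cdot/t_j)]\big)(t_{j-1}x)=4i\lambda^{-mj}\big(\K Z+\mathcal E_jZ\big)(x),\qquad0\le x\le1/t_{j-1},
\end{equation}
and extend $\mathcal E_jZ$ continuously by a constant for larger $x$. We claim that $\|\mathcal E_j\|_{\mathcal Z\to\mathcal Z}\le C\lambda^j$.

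Indeed, $\chi_j(t_jy)=\chi(\tilde y^p)$ with $\tilde y:=(1-e^{-t_jy})/t_j$. For $t_jy\le1$, we have $y/2\le\tilde y\le y$ and $y-\tilde y\le t_jy^2/2$. Since $\chi$ is a Schwartz function,
\[
|\chi_j(t_jy)|+\Big|\frac{\mathrm d}{\mathrm dy}\chi_j(t_jy)\Big|+\frac{|\chi_j(t_jy)-\chi(y^p)|}{t_j}\le\frac C{(1+y)^4}.
\]
Also, $|k(t,r)-4(t-r)|\le Ct^2$. Substitute $t=t_jx/\lambda$ and $r=t_jy$ in \eqref{eq:Lambda}. The term containing $k$ contributes at most $Ct_j(1+x)^2\|Z\|_{\mathcal Z}$ to $|\mathcal E_jZ(x)|$. The other two terms contribute at most $C\lambda^{mj}\|Z\|_{\mathcal Z}$. This proves the claim.

\textbf{Step 3: A dominant eigenvalue.}
On the unit ball of $\mathcal Z$, we have $|\K Z(x)|\le Cx$ and $|(\K Z)'|\le C$. By the Arzel\`a--Ascoli theorem, $\K$ is compact on $\mathcal Z$. Take a non-zero $Z\ge0$ supported in $[1,1/\lambda]$. Then $\K Z$ is non-negative, non-decreasing and positive at $1$, so $\K Z\ge bZ$ for some $b>0$. As $\K$ preserves positivity, $\K^nZ\ge b^nZ$, and the spectral radius of $\K$ is positive.

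By compactness, there are $\zeta\ne0$ and $Z_\infty\ne0$ such that $\K Z_\infty=\zeta Z_\infty$ and $|\zeta|$ is the spectral radius. Gelfand's formula gives $\|(\K/\zeta)^n\|\le C\lambda^{-n/2}$.

\textbf{Step 4: Solving the recursion from $j=+\infty$.}
As in Levinson's method of asymptotic integration \cite{levinson}, consider the system
\[
Z_j=Z_\infty+\zeta^{-1}\sum_{n>j}(\K/\zeta)^{n-j-1}\mathcal E_nZ_n,\qquad j\ge j_0 .
\]
The sum has norm at most $C\lambda^j\sup_n\|Z_n\|_{\mathcal Z}$. For large $j_0$, the contraction principle provides a bounded solution. It satisfies $Z_j\to Z_\infty$ and $\zeta Z_{j-1}=(\K+\mathcal E_j)Z_j$ for $j>j_0$.

Set $v_j(t):=b_jZ_j(t/t_j)$ for $j\ge j_0$, where $b_{j_0}=1$ and $b_{j-1}=4i\zeta\lambda^{-mj}b_j$. By \eqref{eq:rescale}, $v_{j-1}=\Lambda_jv_j$ on $[0,1]$, and we use this relation to define $v_j$ for $j<j_0$. With $y_j:=\log\xi_j=j\ell$, the bound $|b_j|\le C^j\lambda^{mj^2/2}$ gives
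\begin{equation}\label{eq:high}
\log\sup_{[0,1]}|v_j|\le-\frac m{2p\ell}y_j^2+C(1+y_j),\qquad j\ge0 .
\end{equation}

\textbf{Step 5: Size at time $t$.}
Fix $t\in(0,1]$, and write $L=L_t$ and $j_1:=\lceil pL/\ell\rceil$. We estimate the sum of
\[
S_j:=\xi_j\,\|e^{i\xi_js}\|\,\sup_{[0,t]}|v_j| .
\]
Up to a constant, $S_j$ bounds both $\|w_{j-1}e^{i\xi_{j-1}s}\|$ and $[v_je^{i\xi_js}]$ on $[0,t]$. Maximizing $\xi_j^nq^{-n^2/2}$ over $n$, and using $\log q=\ell(m+3)/m$, we find
\begin{equation}\label{eq:mode}
\|e^{i\xi_js}\|=\sum_{n\ge0}\frac{\xi_j^n}{n!\,q_n}\le e^{\sqrt q}\exp\Big(\frac{m\,y_j^2}{2\ell(m+3)}\Big).
\end{equation}

\emph{High frequencies, $j>j_1$.} Here $y_j\ge pL$. We have $m+3=p+1$, and $\frac1{2p}-\frac1{2(p+1)}\ge\frac3{8p^2}$ since $p\ge3$. By \eqref{eq:high} and \eqref{eq:mode},
\[
\log S_j\le-\frac m{3\ell}L^2-\frac m{24\ell p^2}y_j^2+C(1+y_j).
\]
These terms sum to at most $C\Theta(t)^2$.

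\emph{Intermediate frequencies, $0\le j\le j_1$.} We apply \eqref{eq:high} at $j_1$ and descend with \eqref{eq:crude}:
\begin{align*}
\log\sup_{[0,t]}|v_j|&\le-\frac{mp}{2\ell}L^2+\sum_{j<n\le j_1}(y_n-2L)_++C(1+L)\\
&\le-\frac{mp}{2\ell}L^2+\frac{m^2L^2-(y_j-2L)_+^2}{2\ell}+C(1+L)\\
&=-\frac m\ell L^2-\frac{(y_j-2L)_+^2}{2\ell}+C(1+L).
\end{align*}
Since $y_j\le(y_j-2L)_++2L$, the Cauchy--Schwarz inequality gives
\[
\frac m{m+3}y_j^2\le(y_j-2L)_+^2+\frac{4m}3L^2 .
\]
With \eqref{eq:mode}, we obtain $\log S_j\le-\frac m{3\ell}L^2+C(1+L)$, and there are $O(1+L)$ such terms.

\emph{Low frequencies, $j<0$.} By \eqref{eq:crude}, $\sup_{[0,t]}|v_j|\le C\sup_{[0,t]}|v_0|$. Hence $S_j\le C\xi_jS_0$.

Altogether, $\sum_jS_j\le Ct^{-C}\Theta(t)^2$. Taking $t=1$ shows that the series for $w$ and $v$ converge uniformly in time, for $\|\cdot\|$ and $[\cdot]$ respectively. Since $A_t$ is locally bounded for $t>0$, we may sum the integrated mode equations. Thus $w$ solves \eqref{eq:linear} on $(0,1]$ with the required bound, and so do its real and imaginary parts.

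\textbf{Step 6: Non-triviality.}
Fix $T'\in(0,1]$. Since $Z_j\to Z_\infty\ne0$ and $T'/t_j\to\infty$, the function $v_j$ is not identically zero on $[0,T']$ for large $j$. Suppose that the real or the imaginary part of $w$ vanished on $(0,T']$. The frequencies are distinct and positive, so all the $w_j$ would vanish. Then $v'=0$ by \eqref{eq:linear}, and all the $v_j$ would vanish, a contradiction.

Now let $\gamma=1$, and put $\hat\mu_j:=\int e^{i\xi_js}\dd\mu_{\bar u_t}$. Stationarity gives $\hat\mu_j=\chi_j\hat\mu_{j-1}$, and $\hat\mu_j\to1$ as $j\to-\infty$. Therefore
\[
\int G_t\cdot w\dd\mu_{\bar u_t}=\sum_j\big(v_{j-1}\hat\mu_{j-1}-v_j\hat\mu_j\big)=\lim_{j\to-\infty}v_j(t),
\]
where the limit is uniform by \eqref{eq:crude}. Since $\chi_j>0$, Gr\"onwall's inequality shows that each $\Lambda_j$ is injective on $C([0,T'])$. Hence no $v_j$ vanishes identically on $[0,T']$. For very negative $j$, \eqref{eq:crude} gives $\sup_{[0,T']}|v_{j-1}|\ge(1-C\xi_j)\sup_{[0,T']}|v_j|$, so the limit does not vanish identically either. As $T'$ is arbitrary, either the real or the imaginary part of $w$ has the last property.
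\end{proof}

\subsection{Amplification of Errors}

Let $U(t,\tau)$ be the solution operator of $\dot w=\mathcal D_tw$ from time $\tau$ to time $t$. It exists for $0<\tau\le t\le1$ by Proposition \ref{prop:remainder}.

\begin{proposition}[Growth of the Linearized Flow]\label{prop:growth}
We have $\|U(t,\tau)\|\le C\,\Theta(t)^2\,\Theta(\tau)^{-7/2}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Differential inequalities.}
Let $(w,v)$ solve \eqref{eq:linear} for times $r\in[\tau,t]$, and put $h:=G_r\cdot w$. For $j=0,1$, let $I_j:=\int\omega^jv'(\kappa s+\sigma_r\omega)\psi\dd\omega$. By \eqref{eq:kernels}, $G_r\cdot\alpha_r=0$ and $G_r\cdot\beta_r=-\dot\sigma_r$. Hence
\[
\dot w=-Hw-\alpha_rI_0-\beta_rI_1,\qquad\dot h=-2HG_r\cdot w+\dot\sigma_rI_1,\qquad0\le\dot\sigma_r\le pr .
\]
Define the Lipschitz functions $e_n(r):=\|D^nw\|_\infty+r^{-1}\|D^nh\|_\infty$. For $n\ge1$, the Poisson equation gives $\|D^nv\|_\infty\le\|D^nh\|_\infty/(1-\kappa)\le Cre_n$. Therefore
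\[
\|D^nI_j\|_\infty\le C\kappa^nr\,e_{n+1}\quad(n\ge0),\qquad\|D^nI_j\|_\infty\le C\kappa^nr^{1-p}e_n\quad(n\ge1),
\]
where the second bound uses one integration by parts in $\omega$. For almost every $r$, we obtain
\[
r\dot e_n\le Ce_n+C\kappa^nr^2e_{n+1}\quad(n\ge0),\qquad r\dot e_n\le C(1+\kappa^nr^{-m})e_n\quad(n\ge1),
\]
with $C$ independent of $n$.

\textbf{Step 2: A weighted sum.}
Let $r_n:=\kappa^{n/m}$ and $Y_n:=e_n/(n!\,q_n)$. We use the first inequality when $r\le r_n$, and the second when $r>r_n$, which forces $n\ge1$. Since $(q\kappa)^n=r_n^{-3}$, this gives
\[
r\dot Y_n\le CY_n+Cd_nY_{n+1},\qquad
d_n:=\begin{cases}(n+1)\max\big\{1,\ \min(t,r_n)^2r_n^{-3}\big\}&\text{if }r_n\ge\tau,\\ 1&\text{otherwise.}\end{cases}
\]
The weights $\Omega_n:=\prod_{j<n}d_j$ increase from $1$ to a finite limit $\Omega_\infty$. Summing the inequalities in integrated form and applying Gr\"onwall's lemma, we find
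\[
\sum_n\Omega_nY_n(t)\le(t/\tau)^C\sum_n\Omega_nY_n(\tau).
\]
As $\|w\|\le\sum_nY_n\le C\|w\|/r$, it follows that $\|U(t,\tau)\|\le C\tau^{-C}\Omega_\infty$.

\textbf{Step 3: Size of the weight.}
The numbers $\log(1/r_n)=n\ell/m$ are equally spaced. Comparing a sum with an integral gives, up to an error $O((1+L_\tau)\log(2+L_\tau))$,
\[
\log\Omega_\infty=\frac m\ell\int_0^{L_\tau}\big(3x-2\max(L_t,x)\big)_+\dd x=\frac m\ell\Big(\frac{L_\tau^2}2-\frac{L_t^2}3\Big).
\]
The right-hand side is the logarithm of $\Theta(t)^2\Theta(\tau)^{-3}$. The error and the factor $\tau^{-C}$ are absorbed by $C\Theta(\tau)^{-1/2}$.
\end{proof}

\subsection{The Nonlinear Solutions}

\begin{theorem}[Sharpness of the Threshold]\label{th:nonunique}
Consider the environment \eqref{eq:env} and $q=\kappa^{-1-3/m}$. There are $T>0$ and solutions $(u^\varepsilon)_{|\varepsilon|\le1}$ of class $\G_q$ on $[0,T]$, all starting at the constant policy $(1,1)$, such that:
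\begin{enumerate}
\item[(i)] $u^0=\bar u$, and $\|u^\varepsilon_t-\bar u_t\|=O(t^N)$ for every $N$;
\item[(ii)] no two of them agree on an interval $[0,T']$ with $T'>0$;
\item[(iii)] if $\gamma=1$, there are arbitrarily small $t$ for which $\varepsilon\mapsto J(u^\varepsilon_t)$ has a non-zero derivative at $\varepsilon=0$.
\end{enumerate}
Consequently, for every $\kappa\in(0,1)$ and every $q'>1/\kappa$, uniqueness in $\G_{q'}$ fails for some polynomial environment and some interior constant policy with contraction rate $\kappa$.
\end{theorem}

\begin{proof}
\textbf{Step 1: A fixed point.}
Take $T\le1$ so small that $2W(t)<1/M_t$ on $(0,T]$. For continuous curves $w$ on $(0,T]$, let $\|w\|_*:=\sup_t\|w_t\|/W(t)$. When $\|w\|_*\le2$, define
\[
\Gamma(w)_t:=\int_0^tU(t,\tau)N_\tau(w_\tau)\dd\tau .
\]
We have $\Gamma(0)=0$. By Propositions \ref{prop:remainder} and \ref{prop:growth}, the integral converges and
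\[
\|\Gamma(w)_t-\Gamma(\tilde w)_t\|\le C\Theta(t)^2\Big(\int_0^t\tau^{-C}\Theta(\tau)^{1/2}\dd\tau\Big)\big(\|w\|_*+\|\tilde w\|_*\big)\|w-\tilde w\|_* .
\]
The integral on the right tends to zero with $t$, and $\Theta^2\le W$. After decreasing $T$,
\[
\|\Gamma(w)-\Gamma(\tilde w)\|_*\le\tfrac18\big(\|w\|_*+\|\tilde w\|_*\big)\|w-\tilde w\|_* .
\]
Hence $w\mapsto\varepsilon\wlin+\Gamma(w)$ is a contraction of the ball $\|w\|_*\le2|\varepsilon|$. Its fixed point satisfies
\begin{equation}\label{eq:fixed}
w^\varepsilon-\Gamma(w^\varepsilon)=\varepsilon\wlin,\qquad\|w^\varepsilon-\varepsilon\wlin\|_*\le\varepsilon^2/2 .
\end{equation}

\textbf{Step 2: The solutions.}
By Duhamel's formula, $\dot w^\varepsilon=\mathcal D_tw^\varepsilon+N_t(w^\varepsilon)$ for $t>0$. Both $\|w^\varepsilon_t\|$ and $\|\dot w^\varepsilon_t\|$ are $O(t^N)$ for every $N$. Thus $u^\varepsilon:=\bar u+w^\varepsilon$, with $w^\varepsilon_0:=0$, is a solution of class $\G_q$ on $[0,T]$ satisfying (i). By \eqref{eq:fixed}, the restriction of $w^\varepsilon$ to $(0,T']$ determines that of $\varepsilon\wlin$. It therefore determines $\varepsilon$, which proves (ii).

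\textbf{Step 3: The average cost.}
For $u=\bar u_t+w$ with $\|w\|\le1/M_t$, coupling the two chains with the same noise gives $W_2(\mu_u,\mu_{\bar u_t})\le C\|w\|$. The function $G_t\cdot w$ is $C\|w\|$-Lipschitz, so
\[
J(u)=c(\bar u_t)+\int\big(G_t\cdot w+\tfrac12w\cdot Hw\big)\dd\mu_u=c(\bar u_t)+\int G_t\cdot w\dd\mu_{\bar u_t}+O(\|w\|^2).
\]
Part (iii) follows from \eqref{eq:fixed} and Proposition \ref{prop:cascade}. For the last assertion, we choose $m$ so large that $\kappa^{-1-3/m}\le q'$.
\end{proof}

\begin{remark}[The Solutions Differ on Visited States]
The metric of \cite{dus} defines the gradient only $\mu_u$-almost everywhere. Part (iii) shows that non-uniqueness does not come from unvisited states, since it changes the objective. It does not come from spatial infinity either. For $\gamma=1$, every large interval $[-R,R]$ is invariant under all actions, and the solutions restrict to this compact state space with the same costs.
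\end{remark}

\subsection{Instantaneous Loss of Continuity}\label{sec:discontinuous}

We now place two branches side by side. Let $\Sstate=\R^2$, with the same actions and cost. With probability $\gamma=1/2$, the state $(s,y)$ moves to $(\kappa s+\phi(a)+\sigma(a)\omega,\,y)$. Otherwise it is reset to a standard Gaussian vector.

Every measurable policy then satisfies Doeblin's condition. It has a unique stationary distribution, and the series defining $V^u$ converges uniformly. Coupling with the same noise and the same reset shows that $\mathcal T$ is Lipschitz for $W_2$, with constants $L_\Sstate=2^{-1/2}$ and $L_\Action<\infty$. Here the contraction holds in the sense of \cite{dus}, and not pathwise.

\begin{theorem}[No Continuous Flow from Smooth Data]\label{th:discontinuous}
In this environment there is an interior deterministic policy $u_0\in C^\infty(\R^2)$, bounded with all its derivatives and satisfying $L_\Sstate+L_\Action K_{\pi_0}<1$, with the following property. If $(u_t)_{0\le t\le T'}$ is a solution made of measurable policies, continuous in time for the uniform norm, then $u_t$ is a discontinuous function of the state for arbitrarily small $t>0$.
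\end{theorem}

\begin{proof}
\textbf{Step 1: The initial policy.}
Let $u^1$ and $T$ be given by Theorem \ref{th:nonunique} with $\gamma=1/2$. For $0<\tau_0\le T/2$, put $\tau(y):=\tau_0\sin^2y$, and $\tau_n:=\tau(2^{-n})$ for $n\ge1$. Choose $\vartheta\in C_c^\infty((\frac34,\frac54))$ with $\vartheta(1)=1$, and set
\[
u_0(s,y):=\bar u_{\tau(y)}+\sum_{n\ge1}\vartheta(2^ny)\big(u^1_{\tau_n}(s)-\bar u_{\tau_n}\big).
\]
By (i), $\|u^1_{\tau_n}-\bar u_{\tau_n}\|\le C_N\tau_0^N4^{-nN}$ for every $N$. The series thus converges uniformly with all its derivatives, and $u_0$ has Lipschitz constant $O(\tau_0)$. For small $\tau_0$, it is interior and $L_\Sstate+L_\Action K_{\pi_0}<1$. It equals $u^1_{\tau(y)}$ on the lines $y=2^{-n}$, and $\bar u_{\tau(y)}$ on the lines $y=\frac23\,2^{-n}$.

\textbf{Step 2: Uniqueness on these lines.}
Let $P^u_\circ$ be the part of $P^u$ without reset. It preserves $y$, it has norm $1/2$ on bounded functions, and $V^u\equiv\sum_k(P^u_\circ)^kC_u$. Hence the flow on each horizontal line is the flow of Section \ref{sec:example}.

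Fix $\tau>0$. On the convex set $\{a\in\Action:a_1\le1-\tau/8\}$, the density $\sigma(a)^{-1}\psi\big((s'-\kappa s-\phi(a))/\sigma(a)\big)$ has its first two action derivatives bounded in $L^1(\mathrm ds')$. For measurable policies with values in this set, $\|A^ug\|_\infty+\|B^ug\|_\infty\le C_\tau\|g\|_\infty$. By \eqref{eq:differences}, with $P^u_\circ$ in place of $P^u$, the field $X$ is Lipschitz on these policies for the uniform norm.

The curves $t\mapsto u^1_{\tau+t}$ and $t\mapsto\bar u_{\tau+t}$ satisfy $a_1\le1-\tau/4$, because $\|u^1_r-\bar u_r\|\le r/4$. By continuity in time and Gr\"onwall's inequality, they are the only solutions with their initial data.

\textbf{Step 3: Conclusion.}
For $t\le\min(T',T/2)$, it follows that
\[
u_t(\cdot,2^{-n})\to u^1_t,\qquad u_t(\cdot,\tfrac23\,2^{-n})\to\bar u_t\qquad(n\to\infty).
\]
By (ii), these limits differ for arbitrarily small $t$. At such times, $u_t$ is discontinuous at some point of the line $y=0$.
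\end{proof}

\begin{remark}[Role of the Degenerate Noise]
In both examples the noise in \eqref{eq:env} vanishes at $a_1=1$. They therefore lie outside the density hypothesis of \cite{zhu}. They also lack the compactness of $P^\pi$ that \cite{dus} assumes in order to solve the Poisson equation. That equation is nevertheless solvable along all the solutions above.
\end{remark}

\section{Consequences for the Numerical Method}\label{sec:scheme}

We return to the general setting of Section \ref{sec:below}.

\subsection{Convergence of the Particle Scheme}

Algorithm 1 of \cite{dus} smooths the transitions with a Gaussian kernel and moves particles along $-\nabla_aQ$. We analyze it without its state grid, on $\Sstate=\R^{d_s}$. Let $X_\varsigma$ be the velocity field obtained by adding an independent $\mathcal N(0,\varsigma^2I)$ noise to $f$. With learning rate $\eta$, the scheme is
\[
u^{(k+1)}=u^{(k)}+\eta X_\varsigma(u^{(k)}),\qquad u^{(0)}=u_0 .
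\]

\begin{theorem}[Convergence without a Step-Size Restriction]\label{th:scheme}
Under the hypotheses of Theorem \ref{th:wellposed}, and with $T$ and $\rho'$ as in its proof, there is $C$ such that
\[
\|u^{(k)}-u_{k\eta}\|_{\rho'}\le C(\eta+\varsigma)\qquad\text{for all }\eta>0,\ \varsigma\ge0,\ k\eta\le T .
\]
For $\varsigma=0$, this holds for any closed convex $\Sstate$ as in Section \ref{sec:setting}.
\end{theorem}

\begin{proof}
Additive noise does not change the derivatives of $f$, so Proposition \ref{prop:velocity} holds for $X_\varsigma$ with the same constants. In particular, the iterates stay in $\U$.

Smoothing replaces $\mathcal Tg$ by $\mathcal Tg_\varsigma$, where $g_\varsigma$ is the Gaussian convolution of $g$. Since $\|D^n(g_\varsigma-g)\|_\infty\le C\varsigma\|D^{n+1}g\|_\infty$, the estimates \eqref{eq:A} and \eqref{eq:B} give
\[
[P^u(g_\varsigma-g)]_{\rho'}+\|A^u(g_\varsigma-g)\|_{\rho'}\le C\varsigma\big(\|Dg\|_{\theta\rho'}+\|D^2g\|_{\theta\rho'}\big)\le C\varsigma[g]_\rho .
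\]
Subtracting the two Poisson equations, we see that the value functions differ by $O(\varsigma)$ in $[\cdot]_{\rho'}$. Hence $\|X_\varsigma(u)-X(u)\|_{\rho'}\le C\varsigma$ on $\U$. The error $E_k:=\|u^{(k)}-u_{k\eta}\|_{\rho'}$ then satisfies $E_{k+1}\le(1+M\eta)E_k+C\eta(\eta+\varsigma)$, and the result follows by induction.
\end{proof}

Thus, in the example of Theorem \ref{th:nonunique}, the scheme selects the only solution that lies below the threshold.

\subsection{Convergence near a Nondegenerate Minimum}

Finally, we obtain a counterpart of the local rates of \cite{zhu} that needs neither entropy nor a transition density.

\begin{theorem}[Global Existence and Exponential Convergence]\label{th:global}
Let $f,c,u^*\in\G_q$, where $u^*$ is an interior deterministic policy with $q\kappa(u^*)<1$ and $X(u^*)=0$. Assume that $H^*(s):=D_a^2Q^{u^*}(s,u^*(s))\succeq\lambda_*I$ for all $s$, and let $0<\lambda'<\lambda_*$. Then there are $\rho,\delta'>0$ such that, whenever $\|u_0-u^*\|_\rho\le\delta'$, the solution of class $\G_q$ exists for all time and
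\[
\|u_t-u^*\|_\rho\le e^{-\lambda't}\|u_0-u^*\|_\rho .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Expansion of the velocity.}
By Step 1 of Proposition \ref{prop:velocity} and Lemma \ref{lem:calculus}, $Q^*:=Q^{u^*}$ and $H^*$ belong to $\G_q$. We apply that proposition around $u^*$. We take $\rho$ and $\delta$ so small that $[H^*]_\rho\le(\lambda_*-\lambda')/2$ and that $D_a^2Q^*(\cdot,u)$ and $D_a^3Q^*(\cdot,u)$ are bounded in $\|\cdot\|_\rho$ on $\U$. For $u=u^*+w\in\U$,
\[
(I-P^u)(V^u-V^{u^*})\equiv\E\big[Q^*(\cdot,u)-Q^*(\cdot,u^*)\big].
\]
Since $\nabla_aQ^*(\cdot,u^*)=0$, Taylor's formula gives $[V^u-V^{u^*}]_\rho\le C\|w\|_\rho^2$. By \eqref{eq:A},
\[
X(u)=-\nabla_aQ^*(\cdot,u)-A^u(V^u-V^{u^*})=-H^*w+O(\|w\|_\rho^2)\quad\text{in }\|\cdot\|_\rho .
\]

\textbf{Step 2: Passage to the limit in the scheme.}
For small $\eta$, we have $\|I-\eta H^*\|_\rho\le1-\eta\lambda_*+\eta[H^*]_\rho$. Hence there is $\delta'\le\delta/2$, independent of $\eta$, such that
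\[
\|w+\eta X(u^*+w)\|_\rho\le(1-\eta\lambda')\|w\|_\rho\qquad\text{if }\|w\|_\rho\le\delta' .
\]
From any point of this smaller ball, the proofs of Theorems \ref{th:wellposed} and \ref{th:scheme} apply inside $\U$ for a time $\delta/(2M)$. Taking $\varsigma=0$, letting $\eta\to0$ and using Fatou's lemma gives the estimate on that interval. The solution remains in the smaller ball, so the argument can be repeated indefinitely.
\end{proof}

\begin{thebibliography}{99}

\bibitem{albritton} D. Albritton, E. Bru\'e and M. Colombo. Non-uniqueness of Leray solutions of the forced Navier--Stokes equations. \emph{Ann. of Math.}, 196, 2022.

\bibitem{cheskidov} A. Cheskidov, M. Dai and S. Palasek. Instantaneous Type I blow-up and non-uniqueness of smooth solutions of the Navier--Stokes equations. arXiv:2511.09556, 2025.

\bibitem{coiculescu} M. P. Coiculescu and S. Palasek. Non-uniqueness of smooth solutions of the Navier--Stokes equations from critical data. arXiv:2503.14699, 2025.

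\bibitem{dus} M. Dus. Wasserstein formulation of reinforcement learning: an optimal transport perspective on policy optimization. arXiv:2604.14765, 2026.

\bibitem{jia} H. Jia and V. \v{S}ver\'ak. Are the incompressible 3d Navier--Stokes equations locally ill-posed in the natural energy space? \emph{J. Funct. Anal.}, 268, 2015.

\bibitem{kawagishi} M. Kawagishi and T. Yamanaka. On the Cauchy problem for non linear PDEs in the Gevrey class with shrinkings. \emph{J. Math. Soc. Japan}, 54(3):649--677, 2002.

\bibitem{kerimkulov} B. Kerimkulov, J.-M. Leahy, D. \v{S}i\v{s}ka, {\L}. Szpruch and Y. Zhang. A Fisher--Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces. arXiv:2310.02951, 2023.

\bibitem{lastra} A. Lastra, S. Malek and J. Sanz. On $q$-asymptotics for $q$-difference-differential equations with Fuchsian and irregular singularities. Preprint, 2012.

\bibitem{levinson} N. Levinson. The asymptotic nature of solutions of linear systems of differential equations. \emph{Duke Math. J.}, 15, 1948.

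\bibitem{pfau} D. Pfau et al. Wasserstein policy optimization. In \emph{International Conference on Machine Learning}, 2025.

\bibitem{silver} D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller. Deterministic policy gradient algorithms. In \emph{International Conference on Machine Learning}, 2014.

\bibitem{siska} D. \v{S}i\v{s}ka and Y. Zhang. A note on convergence of Wasserstein policy optimization. arXiv:2605.22622, 2026.

\bibitem{tychonoff} A. Tychonoff. Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur. \emph{Mat. Sb.}, 42, 1935.

\bibitem{zhang} R. Zhang, C. Chen, C. Li and L. Carin. Policy optimization as Wasserstein gradient flows. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{zhu} Z. Zhu, R. Gao and S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078, 2026.

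\bibitem{zhulq} Z. Zhu, R. Gao and S. Li. Wasserstein policy gradient for entropy-regularized linear-quadratic control. arXiv:2608.07433, 2026.

\end{thebibliography}

\end{document}
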